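# The square-root iteration complexity of Dantzig–Wolfe type decomposition for monotone variational inequalities with low-dimensional block interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many iterations a decomposition method needs to solve a monotone variational inequality with $N$ blocks and bounded data. Each block interacts with the others through $d$ linear functions of its variables and is accessible only through subproblems. The coupling constraints and a monotone coupling operator are known to the master. We give a deterministic method, with a convex master problem, that reaches relative accuracy $\varepsilon$ in a penalized dual gap function within $O(d^2\sqrt N\log^2(2dN/\varepsilon))$ iterations. Each iteration solves at most one subproblem per block. The monotone block operators may be set-valued, and no potential, smoothness or strong monotonicity is needed. We also show that the exponent $1/2$ cannot be lowered uniformly in $d$. For fixed large $d$ and $\varepsilon=N^{-5}$, every method that solves at most $N^2$ subproblems per iteration needs $N^{1/2-O(1/d)}$ iterations in the worst case. This holds for randomized methods with an unrestricted master, and already for convex feasibility and smooth convex minimization.

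**Keywords** variational inequality · Dantzig–Wolfe decomposition · iteration complexity · monotone operator · inscribed ellipsoid · lower bound.

**Mathematics Subject Classification (2020)** 90C33 · 90C25 · 90C60 · 49M27.

## 1 Introduction

Let $S_i\subset\mathbb R^{n_i}$, $i=1,\dots,N$, be compact convex sets, and let $C_i\in\mathbb R^{d\times n_i}$. For $x=(x_1,\dots,x_N)$ write $Cx=(C_1x_1,\dots,C_Nx_N)$. Given a compact convex set $Y\subset\mathbb R^{Nd}$ and set-valued operators $F_i$ and $G$, put

$$S_g=\prod_{i=1}^N S_i,\qquad S_h=\{x: Cx\in Y\},\qquad F(x)=\prod_{i=1}^N F_i(x_i)+C^\top G(Cx).$$

Our subject is the *variational inequality* $\mathrm{VI}(F,S_h\cap S_g)$:

$$\text{find } \bar x\in S_h\cap S_g \text{ and } \bar w\in F(\bar x)\text{ with } \langle \bar w,x-\bar x\rangle\ge0\ \text{ for all } x\in S_h\cap S_g. \tag{1}$$

The standing assumptions are as follows. The set $S_h\cap S_g$ is nonempty. Each $F_i$ is either monotone and continuous on $S_i$, or maximal monotone with $S_i\subset\operatorname{int}(\operatorname{dom}F_i)$. The operator $G$ is monotone and has nonempty values on $Y$. Finally, numbers $M,R>0$ are given such that $\|y\|\le M$ on $Y\cup CS_g$ and $\|g\|\le R$ on $G(Y)$.

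The vector $C_ix_i$ is the interface of block $i$, for example the exports of a region or the initial and final stocks of a time period. The dimensions $n_i$ are arbitrary. Block-angular constraints $\sum_i h_i(x_i)\le0$, with convex $h_i$ and each block present in at most $d$ rows, fit this form once bounded epigraph variables are added to the blocks.

A decomposition method knows $C$, $Y$ and $G$, and learns about $F_i$ and $S_i$ through subproblems. The basic subproblem, for a price vector $p_i\in\mathbb R^d$, is

$$\mathrm{VI}(F_i+C_i^\top p_i,\,S_i). \tag{2}$$

It is solvable under the standing assumptions. An *iteration* is a batch of subproblems solved in parallel, followed by the master's computations. We measure accuracy by the dual gap function with a penalty for the coupling constraints,

$$\operatorname{gap}(\bar x)=\sup\{\langle w,\bar x-x\rangle : x\in S_h\cap S_g,\ w\in F(x)\}+R\operatorname{dist}(C\bar x,Y), \tag{3}$$

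and call $\bar x\in S_g$ an *$\varepsilon$-solution* if $\operatorname{gap}(\bar x)\le\varepsilon RM$. Suppose that (1) has a solution with a multiplier of norm at most $R/2$ for the constraint $Cx\in Y$. Then the supremum in (3) is at least $-(R/2)\operatorname{dist}(C\bar x,Y)$, so an $\varepsilon$-solution satisfies $\operatorname{dist}(C\bar x,Y)\le2\varepsilon M$.

The Dantzig–Wolfe method [4] was extended to variational inequalities by Fuller and Chung [7,3]. Luna, Sagastizábal and Solodov [13] developed a broad class of such methods, including constant and Jacobi approximations that split the subproblem by blocks. See [11] for quasi-variational inequalities. The experiments in [13] concern scalability, but the convergence theorem there is asymptotic. This leaves a basic question: *how must the number of iterations grow with the number of blocks?*

Known methods answer it only in part. Splitting methods such as [19], and first-order distributed methods such as [14], have bounds that are polynomial in $1/\varepsilon$ or in a condition number. Cutting-plane methods with accuracy certificates [16] have bounds logarithmic in $1/\varepsilon$, but at least linear in the number of prices. In a network of blocks that number is proportional to $N$.

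For convex minimization, the closest work is by Dong, Jiang, Lee, Padmanabhan and Ye [5], refined in [9]. It keeps separate approximations of the blocks and bounds the total number of oracle calls, which are made sequentially. As noted in [5], an interior-point method with universal barriers takes roughly $\sqrt{Nd}$ Newton steps, although the barriers must then be estimated from the oracles. An upper bound of order $\sqrt N$ is thus expected for minimization. That argument does not apply to (1). A monotone block has no objective function, and the interior-point theory for variational inequalities [17, Ch. 7] requires a smooth operator compatible with a barrier.

We prove two results.

- Under the standing assumptions, an $\varepsilon$-solution can be found in $O(d^2\sqrt N\log^2(2dN/\varepsilon))$ iterations, each with at most one subproblem (2) per block (Theorem 1).
- For every integer $r\ge1$, with $d=48r+98$, $N$ large and $\varepsilon=N^{-5}$, every method with at most $N^2$ subproblems per iteration needs at least $2^{-r-1}N^{(r+1)/(2r+5)}$ iterations in the worst case (Theorem 2). This includes the block-separable methods of [13].

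Hence, at accuracy $N^{-5}$, the optimal exponent of $N$ tends to $1/2$ as the fixed dimension $d$ increases. To our knowledge, the first result is the first high-accuracy bound sublinear in $N$ for general monotone blocks. The second shows that, in this model, the square root familiar from interior-point theory is a limit on information and cannot be removed by a better master. We count iterations only, and do not estimate the arithmetic cost of the master. The nonmonotone operators allowed in [13] are not covered by Theorem 1.

Several ingredients are classical. Our cuts are the affine functions that define the Fitzpatrick function [6]. The recovery of a solution by averaging follows [2,16]. Proposition 3 is a variant of the inequality behind the method of inscribed ellipsoids [20]. The new element in the upper bound is a potential that exploits the fact that the duality pairing is quadratic.

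The lower bound reveals information one layer at a time, as in [15,1]. In those works the hidden function has high dimension, whereas here every hidden set has fixed dimension. We connect these sets by a multiscale arrangement of Reed–Solomon codes, in the spirit of tree codes [18] and of the construction of Evans, Klugerman and Schulman described in [8].

Section 2 presents the algorithm and its stopping test. Section 3 proves the upper bound, and Section 4 the lower bound.

We use the following notation. Unmarked norms are Euclidean, $\mathbb B$ is the closed unit ball, and $t_+=\max\{t,0\}$. For a closed convex set $D$, $\sigma_D$ is its support function and $P_D$ is the projection onto it. Ellipsoids in $\mathbb R^\nu$ are written $z+B\mathbb B$ with $B$ symmetric positive semidefinite, and we set $\rho(B)=(\det B)^{1/(2\nu)}$. By Minkowski's determinant inequality, $\rho^2$ is concave and nondecreasing in the semidefinite order, and hence so is $\rho$.

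## 2 The algorithmic framework

Replacing $C$, $Y$, $G(\cdot)$ and $F_i$ by $C/M$, $Y/M$, $G(M\,\cdot)/R$ and $F_i/(RM)$ divides the gap by $RM$. In Sections 2 and 3 we therefore take $M=R=1$. Fix $\varepsilon\in(0,1]$ and set

$$\nu=2d+2,\qquad \delta=\frac{\varepsilon}{16dN},\qquad L=3\ln\frac{34dN}{\varepsilon},\qquad \eta=\frac1L .$$

A *column* of block $i$ is a pair $(p_i^k,x_i^k)$, where $x_i^k$ is the answer to (2) at the price $p_i^k$. The stored columns define

$$\ell_i^k(p,y)=\langle p,C_ix_i^k\rangle+\langle p_i^k,\,y-C_ix_i^k\rangle,\qquad \theta_i(p,y)=\min_k\ell_i^k(p,y),\qquad p,y\in\mathbb R^d .$$

The coupling data enter through the set $W$ of all $(p,y,\gamma)\in\mathbb R^{Nd}\times Y\times\mathbb R$ such that $\|p\|\le2$, $\gamma\le2$ and

$$\gamma\ge\langle p,y'\rangle+\langle g',y-y'\rangle\quad\text{for all }y'\in Y,\ g'\in G(y'). \tag{4}$$

Taking $y'=y$ gives

$$\gamma\ge\langle p,y\rangle\ge-2\quad\text{on }W. \tag{5}$$

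In particular, $W$ is compact and convex.

For each block the method keeps a polytope $K_i\subset\mathbb R^\nu$. Its points $z=(p,y,c,s)$ consist of a price $p\in\mathbb R^d$, an allocation $y\in\mathbb R^d$, a budget $c\in\mathbb R$ and an auxiliary height $s\in\mathbb R$. The *surplus* at $z$ is the quadratic function

$$\psi(z)=c-\langle p,y\rangle .$$

All the polytopes lie in the box

$$\|p\|_\infty\le3,\qquad\|y\|_\infty\le2,\qquad|c|\le19d,\qquad0\le s\le6d. \tag{6}$$

**Algorithm 1 (Decomposition with inscribed ellipsoids)**

1. For each $i$, solve (2) with $p_i^0=0$ and store the column. Let $K_i$ be the box (6) intersected with $\{c\le\ell_i^0(p,y)\}$.

2. **The Stopping Test:** Compute
$$\Delta=\max_{(p,y,\gamma)\in W}\ \sum_{i=1}^N\theta_i(p_i,y_i)-\gamma. \tag{7}$$
If $\Delta\le\varepsilon/2$, stop and return the point $\bar x$ of Section 2.3.

3. **The Master Problem:** Find $z_i=(p_i,y_i,c_i,s_i)$ and $B_i\succeq0$, $i=1,\dots,N$, that solve
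$$\max\ \sum_{i=1}^N s_i^{1-\eta}\rho(B_i)^\eta\quad\text{s.t.}\quad\Big(p,\,y,\,\sum_{i=1}^N c_i-\frac\varepsilon4\Big)\in W,\qquad z_i+B_i\mathbb B\subset K_i\ \text{ for all }i. \tag{8}$$

4. **The Subproblems:** For each $i$, let $\hat z_i$ maximize $\psi$ on $z_i+\frac14B_i\mathbb B$.

   (a) If $\psi(\hat z_i)\ge0$, solve (2) at the price component of $\hat z_i$. Store the column and add its cut $c\le\ell_i^k(p,y)$ to $K_i$.

   (b) Otherwise solve no subproblem. With the affine function $\phi_i$ of Section 2.1, add to $K_i$ the cut
$$s\le2\delta+4\sqrt{|\psi(z_i)|}\;\phi_i(z). \tag{9}$$

5. Go to Step 2.

The objective in (8) is concave. Each inequality describing $K_i$ gives one second-order cone constraint on $(z_i,B_i)$, so (8) is a convex program. When $G=0$, condition (4) is just $\gamma\ge\sigma_Y(p)$. The computation of $\hat z_i$ is a trust-region problem in dimension $\nu$.

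Unlike the master problem of [13], problem (8) never evaluates the operators $F_i$. Also, the prices sent to different blocks need not come from one common multiplier.

### 2.1 Cuts that require no subproblem

Proposition 2 will show that $B_i$ is nonsingular, and that $z_i+B_i\mathbb B$ has the largest volume among the ellipsoids in $K_i$ centered at $z_i$. Use the coordinates $v=B_i^{-1}(z-z_i)$. The unit ball is then the largest ellipsoid in the intersection of $K_i$ with its reflection through the origin.

John's theorem [12] states that in this situation there are common boundary points $e_j$ of the ball and the symmetric body, and weights $\beta_j>0$, with $\sum_j\beta_je_je_j^\top=I$. Taking traces gives $\sum_j\beta_j=\nu$. After changing signs if necessary, each $e_j$ lies on the boundary of $K_i$, so that $\langle e_j,v\rangle\le1$ on $K_i$. Define

$$\phi_i(z)=\sum_j\beta_j\,(2-\langle e_j,v\rangle).$$

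We have $\|v\|^2=\sum_j\beta_j\langle e_j,v\rangle^2\le\|v\|\sum_j\beta_j|\langle e_j,v\rangle|$. Since $|t|\le2-t$ for $t\le1$, it follows that

$$\|B_i^{-1}(z-z_i)\|\le\phi_i(z)\ \text{ on }K_i,\qquad\phi_i(z_i)=2\nu. \tag{10}$$

In case (b), $\psi$ is negative on $z_i+\frac14B_i\mathbb B$. For a unit vector $e$ write $\psi(z_i+tB_ie)=\psi(z_i)+bt+at^2$. The values $t=\pm\frac14$ give $4|b|+a<16|\psi(z_i)|$. For $t\ge\frac14$ we therefore have

$$\psi(z_i+tB_ie)\le(4|b|+a)t^2\le16|\psi(z_i)|\,t^2,$$

and for $0\le t\le\frac14$ the left-hand side is negative. Together with (10), this yields

$$\sqrt{\psi(z)_+}\le4\sqrt{|\psi(z_i)|}\;\phi_i(z)\quad\text{for all }z\in K_i. \tag{11}$$

The cut (9) thus records an affine upper bound on $\sqrt{\psi_+}$ that is valid on all of $K_i$.

### 2.2 Inexact subproblems

The subproblems need not be solved exactly. We accept any $x_i^k\in S_i$ for which some $w_i^k\in F_i(x_i^k)$ satisfies

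$$\langle w_i^k+C_i^\top p_i^k,\,x_i-x_i^k\rangle\ge-\frac{\varepsilon}{2N}\quad\text{for all }x_i\in S_i. \tag{12}$$

By monotonicity of $F_i$, this implies

$$\langle w_i,x_i^k-x_i\rangle\le\langle p_i^k,\,C_ix_i-C_ix_i^k\rangle+\frac\varepsilon{2N}\quad\text{for all }x_i\in S_i,\ w_i\in F_i(x_i). \tag{13}$$

### 2.3 Recovering a solution

Write each $\theta_i$ as a minimum over convex combinations of the $\ell_i^k$, and apply the minimax theorem to (7). This gives weights $\lambda_{ik}\ge0$, with $\sum_k\lambda_{ik}=1$ for every $i$, such that

$$\sum_{i,k}\lambda_{ik}\ell_i^k(p_i,y_i)-\gamma\le\Delta\quad\text{for all }(p,y,\gamma)\in W. \tag{14}$$

The output is the combination of columns $\bar x_i=\sum_k\lambda_{ik}x_i^k$.

**Proposition 1** *The point $\bar x$ belongs to $S_g$, and $\operatorname{gap}(\bar x)\le\Delta+\varepsilon/2$.*

*Proof* The first claim follows from convexity. Take $x\in S_h\cap S_g$ and $y=Cx$. Let $w=(w_1,\dots,w_N)+C^\top g$, where $w_i\in F_i(x_i)$ and $g\in G(y)$. For any $v$ with $\|v\|\le1$, put $p=g+v$ and $\gamma=\langle g,y\rangle+\sigma_Y(v)$. Then $\|p\|\le2$ and $\gamma\le2$. For $y'\in Y$ and $g'\in G(y')$, monotonicity of $G$ gives

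$$\langle p,y'\rangle+\langle g',y-y'\rangle\le\langle g,y'\rangle+\sigma_Y(v)+\langle g,y-y'\rangle=\gamma .$$

Hence $(p,y,\gamma)\in W$, which also shows that $W$ is nonempty. By (13) and (14),

$$\begin{aligned}\langle w,\bar x-x\rangle+\langle v,C\bar x\rangle-\sigma_Y(v)&=\sum_i\langle w_i,\bar x_i-x_i\rangle+\langle p,C\bar x\rangle-\gamma\\&\le\sum_{i,k}\lambda_{ik}\ell_i^k(p_i,y_i)-\gamma+\frac\varepsilon2\ \le\ \Delta+\frac\varepsilon2 .\end{aligned}$$

The maximum of $\langle v,C\bar x\rangle-\sigma_Y(v)$ over $\|v\|\le1$ is $\operatorname{dist}(C\bar x,Y)$. Taking the supremum over $x$ and $w$ completes the proof. □

## 3 Convergence analysis

Let $\Psi$ be the optimal value of (8). We shall show that $\Psi$ stays bounded below until the stopping test is met, and that it decreases geometrically.

We begin by checking that the algorithm is well defined. Let $D_i$ be the set of triples $(p,y,c)$ that satisfy the first three bounds in (6) and $c\le\theta_i(p,y)$.

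**Proposition 2** *Whenever Algorithm 1 reaches Step 2, the following hold.*

1. *For every $i$,*
$$\big\{z:\ (p,y,c)\in D_i,\ \ 0\le s\le2\delta+\sqrt{\psi(z)_+}\big\}\ \subset\ K_i\ \subset\ D_i\times[0,6d]. \tag{15}$$
2. *If $\Delta>\varepsilon/2$, then (8) has a feasible point with $s_i=\delta$ and $B_i=\delta I$ for all $i$. Every feasible point satisfies $\rho(B_i)\le5d$, the maximum is attained, and*
$$N\delta\le\Psi\le6dN. \tag{16}$$
3. *If $\Delta>\varepsilon/2$, then every solution of (8) has $s_i>0$ and $B_i\succ0$ for all $i$. Moreover, $z_i+B_i\mathbb B$ has the largest volume among the ellipsoids in $K_i$ centered at $z_i$.*

*Proof* On the box (6) we have $\psi\le25d$, so $2\delta+\sqrt{\psi_+}\le6d$. Thus (15) holds after Step 1. We show that (15) implies the other two assertions, and that Step 4 preserves it.

Let $(p,y,\gamma)$ attain the maximum in (7), with $\Delta>\varepsilon/2$. Put

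$$c_i=\theta_i(p_i,y_i)-\frac{\Delta-\varepsilon/4}{N},$$

so that $\sum_ic_i-\varepsilon/4=\gamma$. All stored prices satisfy $\|p_i^k\|\le3\sqrt d$, and $\|C_ix_i^k\|\le1$. Hence $|\theta_i(p_i,y_i)|\le2+6\sqrt d\le8d$. By (5), $\Delta/N\le10d$, and so $|c_i|\le18d$.

Every column cut holds at $(p_i,y_i,c_i)$ with slack at least $\varepsilon/(4N)=4d\delta$, and its gradient has norm at most $\sqrt{2+9d}\le4d$. The ball of radius $\delta$ about $(p_i,y_i,c_i,\delta)$ therefore lies in $D_i\times[0,2\delta]\subset K_i$. This is the required feasible point, and its value is at least $N\delta$.

At any feasible point, the rows of $B_i$ have norm at most $19d$ by (6). Hadamard's inequality gives $\rho(B_i)\le\sqrt{19d}\le5d$. The feasible set is compact and the objective is continuous, so the second assertion follows.

Suppose that the $i$-th term of the objective vanishes at a solution. Mix this solution with the feasible point just constructed, giving the latter the weight $\alpha\in(0,1)$. The other terms lose at most $\alpha\Psi$ in total. The $i$-th term becomes at least $(\alpha\delta)^{1-\eta/2}$, which exceeds $\alpha\Psi$ for small $\alpha$. This contradiction shows that $s_i>0$ and $B_i\succ0$. Optimality with respect to $B_i$ alone gives the rest of the third assertion.

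In particular, the construction of Section 2.1 applies. Step 4(a) adds the same inequality to $D_i$ and to $K_i$. By (11), Step 4(b) removes no point of the left-hand set in (15). Thus (15) is preserved. □

The next result shows that a cut near the center of an ellipsoid yields a definite gain in the concavity inequality for $\rho$.

**Proposition 3** *Let $E=z+B\mathbb B$ and $E'=z'+B'\mathbb B$ be nondegenerate ellipsoids in $\mathbb R^\nu$. Suppose that some point of $z+\frac14B\mathbb B$ is not interior to $E'$. Then $\operatorname{conv}(E\cup E')$ contains an ellipsoid $\frac12(z+z')+B''\mathbb B$ with*

$$2\rho(B'')\ge(1+\kappa)\rho(B)+\rho(B'),\qquad\kappa=\frac1{200\nu}.$$

*Proof* An invertible affine map multiplies all three values of $\rho$ by the same factor. We may therefore assume that $z'=0$ and $B'=I$. Put $a=z/2$ and consider

$$H_1=\tfrac12(B+I),\qquad H_2=(B+aa^\top)^{1/2}.$$

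The ellipsoid $a+H_1\mathbb B$ lies in $\frac12(E+E')$, and hence in $\operatorname{conv}(E\cup E')$.

To prove the same for $a+H_2\mathbb B$, fix a direction $e$ and put $t=\langle a,e\rangle$. The support function of $\operatorname{conv}(E\cup E')-a$ at $e$ is $m=\max\{\|Be\|+t,\ \|e\|-t\}\ge0$. Hence

$$m^2-t^2=(m-t)(m+t)\ge\|Be\|\,\|e\|\ge\langle Be,e\rangle .$$

This says that $m\ge\|H_2e\|$, as required.

Let $\mu$ be the largest eigenvalue of $B$. If $\mu\ge2$, the arithmetic–geometric mean inequality for the other eigenvalues gives

$$\det H_1\ge\frac{1+\mu}{2\sqrt\mu}\sqrt{\det B}\ge\sqrt{\tfrac98\det B}.$$

If $\mu\le2$, the hypothesis gives $\|z\|\ge1-\mu/4\ge\frac12$. Then $\langle B^{-1}a,a\rangle\ge\frac1{32}$, and so $\det H_2\ge\sqrt{\frac{33}{32}\det B}$.

Let $B''$ be whichever of $H_1,H_2$ has the larger determinant. Abbreviate the values of $\rho$ at $B,B',B''$ by $\rho,\rho',\rho''$. Minkowski's inequality and the bound $\ln\frac{33}{32}\ge\frac1{33}$ give

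$$2\rho''^2\ge\rho^2+\rho'^2,\qquad2\rho''^2\ge\Big(2+\frac1{33\nu}\Big)\rho\rho'. \tag{17}$$

We must show that $4\rho''^2-(\rho+\rho')^2\ge\kappa\rho\,(2\rho+2\rho'+\kappa\rho)$.

If $\rho'\le\rho/2$, the first inequality in (17) bounds the left-hand side below by $\rho^2/4$. The right-hand side is at most $\kappa(3+\kappa)\rho^2$, which is smaller.

If $\rho'\ge\rho/2$, the sum of the two inequalities bounds the left-hand side below by $\rho\rho'/(33\nu)$. The right-hand side is at most $\kappa(6+2\kappa)\rho\rho'$, which is again smaller. □

Now fix the solution chosen in Step 3, and let $u_i=s_i^{1-\eta}\rho(B_i)^\eta$ and $\psi_i=\psi(z_i)$. Let $\mathcal Q$ be the set of blocks in case (a) of Step 4. Call a block *idle* if it is in case (b) and

$$s_i\le2\delta+8\nu\sqrt{|\psi_i|}. \tag{18}$$

By (10), this means that $z_i$ satisfies the new cut (9). Let $\mathcal A\supset\mathcal Q$ be the set of blocks that are not idle. The next estimate is where the square root arises.

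**Proposition 4** *It holds that $\displaystyle\sum_{i\in\mathcal A}u_i\ge\frac{\Psi}{52\,\nu\sqrt N}$.*

*Proof* By (5) and the first constraint in (8), $\sum_i\psi_i\ge\varepsilon/4$. Also, $\psi_i<0$ for $i\notin\mathcal Q$. Define $\Lambda\ge0$ by $\Lambda^2=\sum_{i\in\mathcal Q}(\psi_i)_+$. Then

$$\Lambda^2\ge\frac\varepsilon4+\sum_{i\notin\mathcal Q}|\psi_i|.$$

In particular, $2N\delta\le\Lambda$. By (18) and the Cauchy–Schwarz inequality, $\sum_{i\notin\mathcal A}s_i\le9\nu\sqrt N\Lambda$. Hölder's inequality and $\rho(B_i)\le5d$ then give

$$\sum_{i\notin\mathcal A}u_i\le(5dN)^\eta\,9\nu\sqrt N\,\Lambda^{1-\eta}. \tag{19}$$

To bound $\Lambda$, we compare the solution with another feasible point. For each $i\in\mathcal Q$, replace $s_i$ by $\sqrt{(\psi_i)_+}$ and $B_i$ by $0$. The result is feasible by (15). Mix it with the point of Proposition 2(2), giving the latter the weight $\alpha=1/(100\nu\sqrt N)$.

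At the mixture, the term of a block $i\notin\mathcal Q$ is at least $(1-\alpha)u_i$. The term of a block $i\in\mathcal Q$ is at least $(1-\alpha)(\alpha\delta)^{\eta/2}(\psi_i)_+^{(1-\eta)/2}$. Since $t\mapsto t^{(1-\eta)/2}$ is subadditive, optimality gives

$$\Psi\ge(1-\alpha)\Big(\Psi-\sum_{i\in\mathcal Q}u_i+(\alpha\delta)^{\eta/2}\Lambda^{1-\eta}\Big).$$

Consequently,

$$(\alpha\delta)^{\eta/2}\Lambda^{1-\eta}\le\sum_{i\in\mathcal A}u_i+2\alpha\Psi. \tag{20}$$

As $\nu\le4d$, we have $6dN/(\alpha\delta)\le38400\,d^3N^{5/2}/\varepsilon\le e^L$. Hence $(5dN)^\eta(\alpha\delta)^{-\eta/2}\le e$. Combining (19) and (20), and using $9e\le25$, we obtain

$$\sum_{i\notin\mathcal A}u_i\le25\nu\sqrt N\sum_{i\in\mathcal A}u_i+\frac\Psi2 .$$

Adding $\sum_{i\in\mathcal A}u_i$ to both sides proves the claim. □

We can now prove the upper bound.

**Theorem 1** *Let the standing assumptions hold, and let $\varepsilon\in(0,1]$. Apply Algorithm 1 to the normalized problem, with subproblems solved to the accuracy (12). Then it returns an $\varepsilon$-solution of (1) after at most*

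$$11000\,\nu^2\sqrt N\,L^2=O\Big(d^2\sqrt N\,\log^2\frac{2dN}\varepsilon\Big)$$

*iterations. Each iteration solves at most one subproblem (2) per block.*

*Proof* Consider two consecutive master problems. Denote their polytopes by $K_i\supset K_i'$, their solutions by $(z_i,B_i)$ and $(z_i',B_i')$, their terms by $u_i$ and $u_i'$, and their values by $\Psi$ and $\Psi'$.

Let $i\in\mathcal Q$ and $\hat z_i=(\hat p,\hat y,\hat c,\hat s)$. The new column has the price $\hat p$, so $\ell_i^k(\hat p,\hat y)=\langle\hat p,\hat y\rangle\le\hat c$. Thus $\hat z_i\notin\operatorname{int}K_i'$. If $i\in\mathcal A\setminus\mathcal Q$, then $z_i\notin K_i'$. In both cases Proposition 3 applies to the two ellipsoids of block $i$ and provides a matrix $B_i''$. For idle blocks put $B_i''=\frac12(B_i+B_i')$.

The centers $\frac12(z_i+z_i')$ and the matrices $B_i''$ are feasible for the first master problem. The function $(s,\rho)\mapsto s^{1-\eta}\rho^\eta$ is concave and nondecreasing. Hence the $i$-th term at this point is at least $\frac12((1+\kappa)^\eta u_i+u_i')$ for $i\in\mathcal A$, and at least $\frac12(u_i+u_i')$ otherwise.

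These terms sum to at most $\Psi$. Since $(1+\kappa)^\eta-1\ge\eta/(201\nu)$, Proposition 4 gives

$$\Psi'\le\Psi-\frac{\eta}{201\nu}\sum_{i\in\mathcal A}u_i\le\Big(1-\frac1{10452\,\nu^2\sqrt N\,L}\Big)\Psi .$$

By (16) and $\ln(6d/\delta)\le L$, at most $1+10452\,\nu^2\sqrt NL^2$ master problems are solved. Step 1 accounts for one more iteration. At termination, $\operatorname{gap}(\bar x)\le\varepsilon$ by Proposition 1. □

## 4 A lower bound

In this section $C=I$ and $F_i=0$. The operator $F=G$ is then fully known, and only the sets $S_i\subset\mathbb R^d$ are hidden.

We allow subproblems more general than (2). A method may ask for a solution of $\mathrm{VI}(\Phi,S_i)$ for any operator $\Phi$ on $\mathbb R^d$ that is continuous, or maximal monotone with full domain. This includes projections, and the constant, Jacobi and Newton–Jacobi subproblems of [13] with block-diagonal regularization. If there are several solutions, the block may return any of them. The subproblems of an iteration may depend in any way on the known data, on random bits and on the answers of earlier iterations.

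The hard instances consist of $T$ layers of blocks. The sets of each layer have a small deformation, whose shape tells where the deformation of the next layer is. The difficulty is to enforce this chain by convex constraints, with only about $T^2$ blocks and without requiring exponentially high accuracy.

Fix an integer $r\ge1$, and let $N$ be large. By Bertrand's postulate there is a prime $P$ with $P^{2r+5}\le N<(2P)^{2r+5}$. Put

$$k=5r+12,\qquad m=r+k,\qquad d=8m+2,\qquad T=P^{r+1},\qquad\tau=P^{-1/8}.$$

Let $\mathbb F$ be the field with $P$ elements, and $\mathbb F'\supset\mathbb F$ the field with $P^2$ elements. We call the elements of $\mathbb F^k$ *addresses*, those of $\mathbb F^r$ *slots*, and those of $\mathbb F^m=\mathbb F^r\times\mathbb F^k$ *positions*. A vector in $\mathbb F^j$ is also read as the coefficient list of a polynomial of degree less than $j$.

### 4.1 The hidden sets

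By comparison of volumes, a maximal $\tau$-separated subset of the unit ball of $\mathbb R^{8m}$ has at least $\tau^{-8m}=P^m$ points. Assign distinct points $b_\pi$ of such a subset to the positions $\pi$. For an address $a$, put $\xi_a=b_{(0,a)}$.

Fix a smooth function $\chi:\mathbb R^{8m}\to[0,1]$ that equals $1$ on $\frac18\mathbb B$ and vanishes outside $\frac14\mathbb B$. For a constant $\beta\in(0,\frac19]$, put $\zeta_\pi=\beta\tau b_\pi$ and

$$f_0(\xi)=\tfrac12\|\xi\|^2,\qquad f_{a,\pi}(\xi)=f_0(\xi)+\big(\|\zeta_\pi\|^2-2\langle\zeta_\pi,\xi-\xi_a\rangle\big)\,\chi\Big(\frac{\xi-\xi_a}\tau\Big).$$

The added term has Hessian of norm $O(\beta)$, uniformly in $P$, $a$ and $\pi$. We fix $\beta$, depending only on $r$, so that all $f_{a,\pi}$ are convex.

The function $f_{a,\pi}$ differs from $f_0$ only in the ball $U_a=\xi_a+\frac\tau4\mathbb B$, and these balls are pairwise disjoint. For each of these functions $f$ we have $\{f\le2\}=2\mathbb B$, and

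$$S(f)=\{\lambda(1,\xi,v):\ 0\le\lambda\le1,\ f(\xi)\le v\le2\}$$

is a compact convex subset of $3\mathbb B\subset\mathbb R^d$. Write $S^0=S(f_0)$ and $S^{a,\pi}=S(f_{a,\pi})$. Finally, define

$$x_{a,\pi}=\big(1,\ \xi_a+\zeta_\pi,\ \tfrac12\|\xi_a+\zeta_\pi\|^2-\|\zeta_\pi\|^2\big),\qquad p_{a,\pi}=\big(\|\zeta_\pi\|^2-\tfrac12\|\xi_a-\zeta_\pi\|^2,\ \xi_a-\zeta_\pi,\ -1\big).$$

**Proposition 5** *These objects have the following properties.*

1. *We have $x_{a,\pi}\in S^{a,\pi}$ and $\|p_{a,\pi}\|\le2$. Also, $\langle p_{a,\pi},x\rangle\le0$ on $S^{a,\pi}$, with equality at $x_{a,\pi}$.*
2. *Always $\langle p_{a,\pi},x_{a',\pi'}\rangle\ge-3$. If $a=a'$ and $\pi\ne\pi'$, then $\langle p_{a,\pi},x_{a',\pi'}\rangle\ge\frac12\beta^2\tau^4$.*
3. *Let $x$ solve $\mathrm{VI}(\Phi,S^0)$. Then, for all addresses $a$ with at most two exceptions, $x$ solves $\mathrm{VI}(\Phi,S^{a,\pi})$ for every $\pi$.*

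*Proof* At $\xi_a+\zeta_\pi$, the value of $f_{a,\pi}$ is the last coordinate of $x_{a,\pi}$, and its gradient is $\xi_a-\zeta_\pi$. The number $\langle p_{a,\pi},(1,\xi,v)\rangle$ is the value at $\xi$ of the corresponding tangent function, minus $v$. Convexity now gives the first assertion, with the norm bound following from $\|\xi_a\|\le1$ and $\|\zeta_\pi\|\le\frac19$.

Direct expansion gives

$$\langle p_{a,\pi},x_{a',\pi'}\rangle=\|\zeta_\pi\|^2+\|\zeta_{\pi'}\|^2-\tfrac12\|\xi_{a'}-\xi_a+\zeta_\pi+\zeta_{\pi'}\|^2 .$$

This is at least $-\frac12(2+\frac29)^2\ge-3$. For $a=a'$ it equals $\frac12\|\zeta_\pi-\zeta_{\pi'}\|^2$, and $\|\zeta_\pi-\zeta_{\pi'}\|\ge\beta\tau^2$ when $\pi\ne\pi'$. This proves the second assertion.

For the third, choose $p=(p_0,p_1,p_2)\in-\Phi(x)$ with $\langle p,x\rangle=\sigma_{S^0}(p)$. It suffices to have $x\in S^{a,\pi}$ and $\sigma_{S^{a,\pi}}(p)=\sigma_{S^0}(p)$.

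The inclusion holds if $x=0$. If $x=\lambda(1,\xi,v)$ with $\lambda>0$, it holds unless $\xi\in U_a$. This excludes at most one address.

If $p_2\ge0$, both support values equal $(p_0+2\|p_1\|+2p_2)_+$. If $p_2<0$, then

$$\sigma_{S(f)}(p)=\Big(p_0+\max_{\|\xi\|\le2}\{\langle p_1,\xi\rangle+p_2f(\xi)\}\Big)_+ .$$

Let $\xi^0$ be the maximizer for $f_0$. If $\xi^0\notin U_a$, then $f_{a,\pi}=f_0$ near $\xi^0$. So $\xi^0$ is a local maximizer for $f_{a,\pi}$ with the same value, and by concavity it is a global one. This excludes at most one more address. □

### 4.2 A schedule with few coincidences

A *scenario* is a sequence of addresses $\omega=(a_0,\dots,a_T)$ with $a_0=0$. We attach to it slots $e_t$ and positions $\pi_t=(e_t,a_t)$, $t=0,\dots,T$, as follows.

A *window of level $j$* is an integer interval $[lP^j,(l+1)P^j)$ with $l\ge0$ an integer. For $j\ge1$ it consists of $P$ windows of level $j-1$, which we index by $\mathbb F$. Put $\pi_{-1}=0$. For $1\le j\le r$, let $u$ be the first element of the level-$j$ window containing $t$. Let $\iota\in\mathbb F$ be the index of its subwindow containing $t$. The $j$-th coordinate of the slot is

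$$e_t^{(j)}=\pi_{u-1}(\iota), \tag{21}$$

the value at $\iota$ of the polynomial $\pi_{u-1}$. Since $u-1<t$, the recursion is well defined, and $\pi_t$ depends only on $a_0,\dots,a_t$.

**Proposition 6** *Let $\omega,\omega'$ be scenarios. Let $J\subset\{0,\dots,T-1\}$ be an interval on which $\pi_t\ne\pi_t'$ throughout. Then $e_t=e_t'$ for at most $4Pm^r$ indices $t\in J$.*

*Proof* Let $J'$ be $J$ without its first element. We claim that a window of level $j\le r$ contained in $J'$ has at most $m^j$ indices with $e_t=e_t'$.

This is clear for $j=0$. For $j\ge1$, let $u$ be the first element of the window. Then $u-1\in J$, so $\pi_{u-1}$ and $\pi_{u-1}'$ are distinct polynomials of degree less than $m$. By (21), the $j$-th coordinates of the slots agree on fewer than $m$ subwindows. The claim follows by induction.

Partition $J'$ into maximal windows of level at most $r$. There are at most $P$ of level $r$. The parent of any other one contains an endpoint of $J'$, so there are at most $2P$ of each lower level. The number of coincidences in $J$ is therefore at most $1+2P\sum_{j=0}^rm^j\le4Pm^r$. □

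### 4.3 The instances and the result

Index $P^{2r+5}$ of the blocks by

$$(t,e,\iota,\iota')\in\{0,\dots,T-1\}\times\mathbb F^r\times\mathbb F'\times\mathbb F',$$

and call $t$ the *layer* of the block. In the scenario $\omega$, every block of layer $t$ has the set $S^{a_t,\pi_{t+1}}$. The remaining blocks have the set $\{0\}$. Let $S_g^\omega$ be the product of all these sets.

The block $(t,e,\iota,\iota')$ is *active* in $\omega$ if $e=e_t$ and $\iota'=a_t(\iota)$. Thus each layer has $P^2$ active blocks. Define $x^\omega,p^\omega\in\mathbb R^{Nd}$ to have the components $x_{a_t,\pi_{t+1}}$ and $p_{a_t,\pi_{t+1}}$ on the active blocks of layer $t$, and zero on all other blocks. By Proposition 5(1),

$$x^\omega\in S_g^\omega\subset3\sqrt N\,\mathbb B,\qquad\|p^\omega\|\le2\sqrt N,\qquad\langle p^\omega,x\rangle\le0=\langle p^\omega,x^\omega\rangle\ \text{ for }x\in S_g^\omega. \tag{22}$$

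Let $Y^*$ be the convex hull of all the points $x^\omega$. This polytope depends only on $N$ and $r$.

**Proposition 7** *If $N$ is sufficiently large in terms of $r$, then for all distinct scenarios $\omega,\omega'$ and all $x\in S_g^\omega$,*

$$\langle p^\omega,x^{\omega'}\rangle\ge1,\qquad\|x^\omega-x^{\omega'}\|\ge\frac1{2\sqrt N},\qquad\|x-x^\omega\|\le13N\operatorname{dist}(x,Y^*).$$

*Proof* Only blocks active in both scenarios contribute to $\langle p^\omega,x^{\omega'}\rangle$. By Proposition 5, the contribution of layer $t$ is as follows.

- If $e_t\ne e_t'$, it is zero.
- If $e_t=e_t'$ and $a_t\ne a_t'$, fewer than $k$ blocks are active in both scenarios, and it is at least $-3k$.
- If $\pi_t=\pi_t'$ and $\pi_{t+1}=\pi_{t+1}'$, it is zero.
- If $\pi_t=\pi_t'$ and $\pi_{t+1}\ne\pi_{t+1}'$, it is at least $\frac12\beta^2\tau^4P^2=\frac12\beta^2P^{3/2}$.

The set $\{t\le T:\pi_t\ne\pi_t'\}$ is nonempty and does not contain $0$. Split it into maximal intervals. Each is immediately preceded by a layer of the fourth kind. By Proposition 6, that layer and the layers in the interval together contribute at least

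$$\tfrac12\beta^2P^{3/2}-12km^rP .$$

This is at least $1$ for large $P$, which proves the first inequality. The second follows from $\langle p^\omega,x^{\omega'}-x^\omega\rangle\ge1$ and (22).

For the third, write $y=P_{Y^*}(x)=\sum_{\omega'}\lambda_{\omega'}x^{\omega'}$ as a convex combination. By the first inequality and (22),

$$1-\lambda_\omega\le\langle p^\omega,y\rangle\le\langle p^\omega,y-x\rangle\le2\sqrt N\,\|y-x\|.$$

Hence $\|y-x^\omega\|\le6\sqrt N(1-\lambda_\omega)\le12N\|y-x\|$. The triangle inequality completes the proof. □

**Theorem 2** *Let $r\ge1$ be an integer, $d=48r+98$, and $N$ sufficiently large in terms of $r$. Take $C=I$, $F_i=0$, $M=3\sqrt N$, $R=6\sqrt N$ and $\varepsilon=N^{-5}$. Consider either of the following settings:*

*(a) convex feasibility, with $Y=Y^*$ and $G=0$;*

*(b) smooth convex minimization over $S_g$, with $Y=M\mathbb B$ and $G=I-P_{Y^*}$, the gradient of $\frac12\operatorname{dist}(\cdot,Y^*)^2$.*

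*There is a rule for choosing among the exact solutions of subproblems for which the following holds. Let a deterministic or randomized method solve at most $N^2$ subproblems per iteration and perform fewer than*

$$2^{-r-1}N^{\frac{r+1}{2r+5}}=2^{-r-1}N^{\frac12-\frac{36}{d+22}}$$

*iterations. Then for some scenario $\omega$, on the problem with $S_g=S_g^\omega$, it returns an $\varepsilon$-solution with probability less than $1/2$.*

*Proof* Both settings satisfy the standing assumptions, and $x^\omega$ is a solution in both. We first show that every $\varepsilon$-solution $\bar x$ satisfies

$$\|\bar x-x^\omega\|\le130/N. \tag{23}$$

In (a), $\operatorname{dist}(\bar x,Y^*)\le\varepsilon M$, and (23) follows from Proposition 7. In (b), put $x=\frac12(\bar x+x^\omega)\in S_g^\omega$. Since $x^\omega\in Y^*$, the projection inequality gives

$$\operatorname{dist}(x,Y^*)^2\le\langle G(x),x-x^\omega\rangle=\langle G(x),\bar x-x\rangle\le\varepsilon RM=18N^{-4}.$$

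Proposition 7 applied to $x$ again gives (23). For large $N$ we have $260/N<1/(2\sqrt N)$. A given point is therefore an $\varepsilon$-solution for at most one scenario.

Next we fix the rule. For each $\Phi$, choose a solution $x^0(\Phi)$ of $\mathrm{VI}(\Phi,S^0)$. A block with the set $S$ returns $x^0(\Phi)$ if this point solves $\mathrm{VI}(\Phi,S)$. Otherwise it returns a solution that depends only on $\Phi$ and $S$.

By the choice of $P$, the method performs at most $T-1$ iterations. Fix its random bits, and draw $a_1,\dots,a_T$ independently and uniformly. Consider a simulated run in which, at iteration $j=1,\dots,T-1$, the subproblems of layers $t\ge j$ receive the answer $x^0(\Phi)$. All other subproblems receive their true answers.

The sets of the layers $t<j$ depend only on $a_1,\dots,a_j$. By induction, the subproblems posed at iteration $j$ of the simulated run depend only on $a_1,\dots,a_{j-1}$. Such a subproblem for a layer $t\ge j$ is therefore independent of $a_t$. By Proposition 5(3), its simulated answer differs from its true answer with probability at most $2P^{-k}$.

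It follows that the simulated and true runs coincide, except with probability at most

$$2TN^2P^{-k}\le2^{4r+11}/P .$$

The simulated output does not depend on $a_T$, so it is an $\varepsilon$-solution with probability at most $P^{-k}$. The true run thus succeeds with probability at most $2^{4r+11}/P+P^{-k}$, which is less than $1/2$ for large $N$. Averaging over the random bits and then selecting a scenario proves the theorem. □

*Remark 1* In setting (b), the origin is a known feasible point, and $F$ is a known Lipschitz continuous gradient. Theorem 2 therefore applies to both algorithms of [13] whenever their subproblems split by blocks, however the columns are stored, combined or deleted. On the same instances, Algorithm 1 above stops after $O(\sqrt N\log^2N)$ iterations for fixed $r$.

## Concluding remarks

For monotone variational inequalities with bounded data and interfaces of fixed dimension $d$, decomposition reaches high accuracy in $\sqrt N$ iterations up to logarithmic factors. For large $d$, the lower bound matches this up to a factor $N^{O(1/d)}$, and it already holds for convex minimization. Measured by the limiting exponent of $N$, monotone equilibrium problems are therefore no harder to decompose than optimization problems.

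Some questions remain. We have not determined the optimal exponent for each fixed $d$, and the lower bound gives no information for small $d$. The polytope $Y^*$ may have many facets, so Theorem 2 is a bound in terms of the number of blocks and not the number of coupling constraints. When there are very few coupling constraints and $G=0$, ordinary cutting planes give a better bound than Theorem 1. Finally, the constants in Theorem 1 are large, and the practical value of the master problem (8) has not been tested.
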